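\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\ct}{^{\mathrm H}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}
\newcommand{\bR}{\mathbf R}
\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\be}{\mathbf e}

\title{The Spectral Limit of Toeplitz Covariance Geometry:\\
A Direct Proof from Parseval's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the consistency theorem of Yang, Li and Yu, by which the normalized affine-invariant distance between two Toeplitz covariance matrices tends to the $L^2$ distance between their log-spectra. A normalized trace is an average over sampled sinusoids, and Parseval's identity shows that these sinusoids are approximate eigenvectors of both matrices at once. The theorem follows from these two facts, without Szeg\H{o}'s theorem or any other result on Toeplitz asymptotics. The proof also covers discontinuous spectra and gives an error bound for every window length.

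The same estimate yields the Gaussian Fisher information rate, the shape information rate of elliptical models, and the limit of the determinant-normalized distance.
\end{abstract}

\section{Introduction}

A wide-sense stationary process with power spectral density $S$, observed on a window of length $N$, has a Toeplitz covariance matrix $\bT_N(S)$. Two such processes can be compared through their spectra or through their covariance matrices, and for the matrices the usual choice is the affine-invariant Riemannian metric (AIRM). Yang, Li and Yu \cite[Theorem~3.1]{yly} showed that the two comparisons agree for long windows: if $S_1,S_2$ are continuous and positive, then
\begin{equation}
\lim_{N\to\infty}\frac1N d_{\mathrm{AIRM}}^2\big(\bT_N(S_1),\bT_N(S_2)\big)
=\frac1{2\pi}\int_{-\pi}^{\pi}\left|\log S_2(\omega)-\log S_1(\omega)\right|^2d\omega .
\label{eq:goal}
\end{equation}
The obstacle is that the two matrices need not commute, and the matrix whose logarithm defines the distance need not be Toeplitz. The proof in \cite{yly} approximates it by a Toeplitz matrix and then applies Szeg\H{o}'s eigenvalue distribution theorem \cite{gs,gray}. The limit also follows from an older theorem of Serra-Capizzano, which states that the eigenvalues of $\bT_N(S_1)^{-1}\bT_N(S_2)$ are asymptotically distributed as $S_2/S_1$ (see \cite{serra} and \cite[Theorem~2.2]{bsv}). How much of this theory does \eqref{eq:goal} require?

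The first part of this paper shows that Parseval's identity and the diagonalization of a Hermitian matrix suffice. On a sampled sinusoid of frequency $\omega$, the matrix $\bT_N(S)$ acts almost as multiplication by $S(\omega)$. Hence $\bT_N(S_1)^{-1}\bT_N(S_2)$ acts almost as multiplication by $S_2(\omega)/S_1(\omega)$. This property passes to Lipschitz functions of the matrix, and averaging over $\omega$ produces the trace. The second part applies the resulting estimate to the elliptical models of \cite{yly}.

For a single matrix, the ingredients are classical. Computing a trace by averaging over a continuous family of unit vectors goes back to Berezin \cite{berezin} and is a known route to Szeg\H{o}'s theorem; Camper and Mitkovski \cite{cm} give a recent general version. Approximate diagonalization by sinusoids underlies the circulant method \cite{gray}. Our error term is the familiar Hilbert--Schmidt measure of leakage across the ends of the window \cite{ls,kr}. The point made here is that the sinusoids can be applied directly to the non-Hermitian quotient of two Toeplitz matrices, so that no reduction to a single matrix is needed. The limits themselves are not new. In particular, the Gaussian information rate is Whittle's formula \cite{whittle}, and the centered log-spectral distance appears in work of Georgiou \cite{georgiou}.

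The paper provides the following:
\begin{itemize}
\item a self-contained proof of \eqref{eq:goal}, for all measurable spectra bounded above and away from zero, with an explicit finite-window error bound;
\item a derivation of the other limit theorems of \cite{yly} from the same inequality.
\end{itemize}

Section~2 fixes notation. Section~3 proves the trace estimate and the main theorem. Section~4 treats elliptical observations and compares the argument with earlier ones. Section~5 gives an example, and Section~6 concludes.

\section{Covariance Matrices and Sampled Sinusoids}

For Hermitian positive-definite matrices $\bA,\bB$, the AIRM distance is given by
\begin{equation}
d_{\mathrm{AIRM}}^2(\bA,\bB)
=\big\|\log(\bA^{-1/2}\bB\bA^{-1/2})\big\|_{\mathrm F}^2
=\tr\log^2(\bA^{-1/2}\bB\bA^{-1/2}).
\label{eq:airm}
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm of a vector, and
\[
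\avg{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega
\]
for the average over the frequency torus $\mathbb T$. A bounded measurable function $a:\mathbb T\to\mathbb R$ has Fourier coefficients $a_k=\avg{a(\omega)e^{jk\omega}}$, where $j^2=-1$, and $a(\omega)=\sum_{k\in\mathbb Z}a_ke^{-jk\omega}$ in $L^2$. Its Toeplitz matrix is
\[
\bT_N(a)=[a_{l-n}]_{n,l=0}^{N-1}.
\]

Let $\be_\omega\in\mathbb C^N$ be the unit vector with entries $\be_\omega[n]=N^{-1/2}e^{-jn\omega}$, $0\le n<N$. The definition of $\bT_N(a)$ then reads
\[
\bT_N(a)=N\avg{a(\omega)\,\be_\omega\be_\omega\ct}.
\]
Thus $\bT_N(a)$ is Hermitian, and
\begin{equation}
a\le b\quad\Longrightarrow\quad\bT_N(a)\preceq\bT_N(b).
\label{eq:monotone}
\end{equation}
The case $a=1$ is $\bI=N\avg{\be_\omega\be_\omega\ct}$. Multiplying by an arbitrary $N\times N$ matrix $\bX$, Hermitian or not, and taking traces gives
\begin{equation}
\frac1N\tr\bX=\avg{\be_\omega\ct\bX\be_\omega}.
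\label{eq:trace}
\end{equation}

\section{Spectral Limits of Finite-Window Geometry}

The aim of this section is to prove \eqref{eq:goal}. The argument uses only the Lipschitz property of $\log^2$, so we write it for a general Lipschitz function.

\subsection{A Finite-Window Trace Estimate}

For bounded measurable $a$, define
\begin{equation}
\varepsilon_N(a)=\Bigg(\sum_{k\in\mathbb Z}\min\Big\{\frac{|k|}{N},1\Big\}\,|a_k|^2\Bigg)^{1/2}.
\label{eq:eps}
\end{equation}
Since $\sum_k|a_k|^2<\infty$, dominated convergence gives $\varepsilon_N(a)\to0$ as $N\to\infty$.

\begin{proposition}[Trace estimate for a pair of Toeplitz matrices]
\label{prop:trace}
Let $S,G:\mathbb T\to\mathbb R$ be bounded and measurable, with $S\ge m>0$, and suppose that $\rho=G/S$ takes values in $[\alpha,\beta]$. Put
\[
\bA=\bT_N(S),\qquad \bB=\bT_N(G),\qquad \bW=\bA^{-1/2}\bB\bA^{-1/2}.
\]
Then the eigenvalues of $\bW$ lie in $[\alpha,\beta]$, and every $L$-Lipschitz function $F:[\alpha,\beta]\to\mathbb R$ satisfies
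\begin{equation}
\boxed{
\left|\frac1N\tr F(\bW)-\avg{F(\rho)}\right|
\le\frac Lm\Big(\varepsilon_N(G)+\|\rho\|_\infty\,\varepsilon_N(S)\Big).
}
\label{eq:estimate}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:monotone}, $\bA\succeq m\bI$ and $\alpha\bA\preceq\bB\preceq\beta\bA$. Hence $\|\bA^{-1/2}\|_{\mathrm{op}}\le m^{-1/2}$ and $\alpha\bI\preceq\bW\preceq\beta\bI$.

\medskip
\textit{Step 1: Sinusoids are approximate eigenvectors.}

For bounded $a$, matrix multiplication gives
\[
\big(\bT_N(a)\be_\omega\big)[n]=\be_\omega[n]\sum_{k:\ 0\le n+k<N}a_ke^{-jk\omega}.
\]
The sum is a partial Fourier sum of $a$. A given index $k$ is omitted from it for exactly $\min\{|k|,N\}$ of the $N$ values of $n$. Since $|\be_\omega[n]|^2=1/N$, Parseval's identity, applied in each coordinate, yields
\begin{equation}
\avg{\|\bT_N(a)\be_\omega-a(\omega)\be_\omega\|^2}=\varepsilon_N(a)^2.
\label{eq:parseval}
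\end{equation}

\textit{Step 2: The function $F$ preserves approximate eigenvectors.}

Let $t\in[\alpha,\beta]$. Expanding a vector $\mathbf x$ in an orthonormal eigenbasis of $\bW$ shows that $\|(F(\bW)-F(t)\bI)\mathbf x\|\le L\|(\bW-t\bI)\mathbf x\|$. Moreover, $(\bW-t\bI)\bA^{1/2}=\bA^{-1/2}(\bB-t\bA)$. For every unit vector $\be$, therefore,
\begin{equation}
\begin{aligned}
\big|\be\ct\bA^{-1/2}F(\bW)\bA^{1/2}\be-F(t)\big|
&\le m^{-1/2}\,\big\|(F(\bW)-F(t)\bI)\bA^{1/2}\be\big\|\\
&\le Lm^{-1/2}\,\big\|\bA^{-1/2}(\bB-t\bA)\be\big\|\\
&\le \frac Lm\,\|(\bB-t\bA)\be\|.
\end{aligned}
\label{eq:pointwise}
\end{equation}

\textit{Step 3: Averaging over frequency.}

Take $\be=\be_\omega$ and $t=\rho(\omega)$ in \eqref{eq:pointwise}, and average. The matrix $\bA^{-1/2}F(\bW)\bA^{1/2}$ has the same trace as $F(\bW)$, so \eqref{eq:trace} gives
\[
\left|\frac1N\tr F(\bW)-\avg{F(\rho)}\right|
\le\frac Lm\avg{\|(\bB-\rho(\omega)\bA)\be_\omega\|}.
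\]
Because $G=\rho S$,
\[
(\bB-\rho(\omega)\bA)\be_\omega
=\big(\bB\be_\omega-G(\omega)\be_\omega\big)
-\rho(\omega)\big(\bA\be_\omega-S(\omega)\be_\omega\big).
\]
By \eqref{eq:parseval} and the Cauchy--Schwarz inequality, the average norm of this vector is at most $\varepsilon_N(G)+\|\rho\|_\infty\varepsilon_N(S)$.
\end{proof}

\subsection{Convergence of the AIRM Distance}

The spectral Fisher--Rao distance of \cite{yly} is
\[
d_{\mathrm{FR}}(S_1,S_2)=\avg{|\log S_2-\log S_1|^2}^{1/2}.
\]
For continuous spectra, the limits in the next statement are \cite[Theorem~3.1]{yly}.

\begin{theorem}[Spectral limit of the AIRM distance]
\label{thm:main}
Let $S_1,S_2$ be measurable functions on $\mathbb T$ with $0<m\le S_i\le M<\infty$, and put $\kappa=M/m$. For every $N\ge1$,
\begin{equation}
\left|\frac1N d_{\mathrm{AIRM}}^2\big(\bT_N(S_1),\bT_N(S_2)\big)-d_{\mathrm{FR}}^2(S_1,S_2)\right|
\le\frac{2\kappa\log\kappa}{m}\big(\varepsilon_N(S_2)+\kappa\,\varepsilon_N(S_1)\big).
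\label{eq:mainbound}
\end{equation}
In particular,
\begin{equation}
\boxed{
\lim_{N\to\infty}\frac1N d_{\mathrm{AIRM}}^2\big(\bT_N(S_1),\bT_N(S_2)\big)=d_{\mathrm{FR}}^2(S_1,S_2),
}
\end{equation}
and $N^{-1/2}d_{\mathrm{AIRM}}(\bT_N(S_1),\bT_N(S_2))\to d_{\mathrm{FR}}(S_1,S_2)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:trace} with $S=S_1$, $G=S_2$ and $F(x)=\log^2x$ on $[1/\kappa,\kappa]$, where $|F'(x)|=2|\log x|/x\le2\kappa\log\kappa$. By \eqref{eq:airm}, this gives \eqref{eq:mainbound}. The limits follow because $\varepsilon_N(S_i)\to0$.
\end{proof}

\subsection{The Gaussian Information Rate}

Fix a bounded measurable spectrum $S\ge m>0$. For bounded measurable real perturbations $H$ and $K$, write
\[
\bW_N(H)=\bT_N(S)^{-1/2}\,\bT_N(H)\,\bT_N(S)^{-1/2},
\qquad \dot u=H/S,\qquad \dot v=K/S.
\]
Proposition~\ref{prop:trace} does not require $G$ to be positive. We may therefore apply it with $F(x)=x$ and $G=H$, and with $F(x)=x^2$ and $G=H\pm K$. Since $\bW_N$ is linear, subtracting the last two limits isolates the cross term, and we obtain
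\begin{equation}
\frac1N\tr\bW_N(H)\longrightarrow\avg{\dot u},
\qquad
\frac1N\tr\big(\bW_N(H)\bW_N(K)\big)\longrightarrow\avg{\dot u\dot v}.
\label{eq:whittle}
\end{equation}
The trace in the second limit is the Fisher information of a zero-mean proper complex Gaussian window with covariance $\bT_N(S)$. Thus \eqref{eq:whittle} contains Whittle's formula in the form \cite[Eq.~(3.12)]{yly}.

\section{Application to Elliptical Models}

This section recovers the limits in \cite[Section~4]{yly}, and is not needed for Theorem~\ref{thm:main}. The finite-dimensional calculations follow that paper and are included for completeness.

\subsection{The Shape Information Rate}

Keep $S,H,K$ as above, put $\bR=\bT_N(S)$, and let $\mathbf y\in\mathbb C^N$ have density
\[
(\det\bR)^{-1}h_{N,\theta}(q),\qquad q=\mathbf y\ct\bR^{-1}\mathbf y,
\]
where $\theta\in\Theta$ is a radial parameter. In polar coordinates, $\boldsymbol\xi=\bR^{-1/2}\mathbf y/\sqrt q$ is uniform on the unit sphere and independent of $q$, and $\log q$ has density $f(t)\propto e^{Nt}h_{N,\theta}(e^t)$. As in \cite{yly}, assume that $f$ is differentiable and vanishes at the ends of its support, with enough integrability that the score $(\log f)'(\log q)$ has mean zero and finite variance $J_{N,\theta}$. This score equals $N-\phi(q)$, where $\phi(q)=-q(\log h_{N,\theta})'(q)$. Hence
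\[
\mathbb E[\phi(q)^2]=N^2+J_{N,\theta}.
\]

The shape component of the perturbation $\bT_N(H)$ is obtained by subtracting the multiple of $\bR$ that keeps the determinant fixed to first order. It is $\bR^{1/2}\bX_H\bR^{1/2}$, where
\[
\bX_H=\bW_N(H)-\frac{\tr\bW_N(H)}{N}\,\bI .
\]
In this direction $q$ has derivative $-q\,\boldsymbol\xi\ct\bX_H\boldsymbol\xi$, so the log-likelihood has derivative $s_H=\phi(q)\,\boldsymbol\xi\ct\bX_H\boldsymbol\xi$. The shape Fisher information is $g^{\mathrm{shape}}_{N,\theta}(H,K)=\mathbb E[s_Hs_K]$.

To evaluate it, let $\mathbf w$ be a standard proper complex Gaussian vector. Its direction is uniform and independent of its norm, and the $|w_i|^2$ are independent with mean and variance one. Thus $\mathbb E\|\mathbf w\|^4=N(N+1)$, and diagonalizing a trace-free Hermitian $\bX$ gives $\mathbb E(\mathbf w\ct\bX\mathbf w)^2=\tr(\bX^2)$. It follows that $\mathbb E(\boldsymbol\xi\ct\bX\boldsymbol\xi)^2=\tr(\bX^2)/(N(N+1))$. By polarization,
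\begin{equation}
g^{\mathrm{shape}}_{N,\theta}(H,K)=c_{N,\theta}\tr(\bX_H\bX_K),
\qquad
c_{N,\theta}=\frac{N^2+J_{N,\theta}}{N(N+1)}.
\label{eq:shape}
\end{equation}
We arrive at \cite[Theorem~4.2]{yly}, again without a continuity assumption on $S$, $H$ or $K$.

\begin{theorem}[Spectral limit of the shape information]
Under the assumptions above, if $J_{N,\theta}=o(N^2)$, then
\begin{equation}
\lim_{N\to\infty}\frac1N g^{\mathrm{shape}}_{N,\theta}(H,K)
=\big\langle(\dot u-\avg{\dot u})(\dot v-\avg{\dot v})\big\rangle .
\end{equation}
The limit is uniform in $\theta$ when $\sup_{\theta\in\Theta}J_{N,\theta}=o(N^2)$.
\end{theorem}

\begin{proof}
By \eqref{eq:whittle},
\[
\frac{\tr(\bX_H\bX_K)}N
=\frac{\tr(\bW_N(H)\bW_N(K))}N-\frac{\tr\bW_N(H)}N\cdot\frac{\tr\bW_N(K)}N
\longrightarrow\avg{\dot u\dot v}-\avg{\dot u}\avg{\dot v}.
\]
This sequence does not depend on $\theta$, and $|c_{N,\theta}-1|\le(J_{N,\theta}+N)/N^2$. Both claims follow from \eqref{eq:shape}.
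\end{proof}

\subsection{The Determinant-Normalized Distance}

Let $S_1,S_2$ be as in Theorem~\ref{thm:main}, and put $\bC_i=\bT_N(S_i)/(\det\bT_N(S_i))^{1/N}$. Take $\bW$ and $\rho$ from Proposition~\ref{prop:trace} with $S=S_1$ and $G=S_2$. Then $\bC_1^{-1/2}\bC_2\bC_1^{-1/2}=\bW/(\det\bW)^{1/N}$, whose logarithm is the trace-free part of $\log\bW$. The choices $F=\log^2$ and $F=\log$ give
\begin{equation}
\frac1N d_{\mathrm{AIRM}}^2(\bC_1,\bC_2)
=\frac1N\tr\log^2\bW-\Big(\frac1N\tr\log\bW\Big)^2
\longrightarrow\avg{(\log\rho-\avg{\log\rho})^2}.
\end{equation}
The limit is the squared spectral-shape distance of \cite{yly}.

\subsection{Comparison with Earlier Proofs and Scope}

The proof of \eqref{eq:goal} in \cite{yly} quotes four results: an asymptotic functional calculus for Toeplitz matrices, an asymptotic product rule, a Frobenius-norm perturbation bound for the matrix logarithm, and Szeg\H{o}'s theorem. None of them is used here. The perturbation bound is avoided because Step~2 compares a matrix with a scalar, so that only one eigenbasis is involved.

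The shortest earlier route that we know of comes from the literature on preconditioning \cite{dfs,serra}. By Sylvester's law of inertia, the number of eigenvalues of $\bW$ below $t$ equals the number of negative eigenvalues of $\bT_N(S_2-tS_1)$. This reduction is brief, but it leaves the asymptotics to Szeg\H{o}'s theorem. A complete proof along these lines first establishes that theorem, for instance by circulant and polynomial approximation \cite{gray}, or by the Berezin--Lieb inequalities and approximation with differences of convex functions \cite{cm}. It then passes to indicator test functions, setting aside the levels $t$ that $S_2/S_1$ attains on a set of positive measure. Finally, it passes back from distribution functions to the test function $\log^2$.

Section~3 has none of these stages. Neither the spectra nor the test function is approximated, and the only limit taken is that of the numerical series \eqref{eq:eps}. The case $S=1$ of Proposition~\ref{prop:trace} is itself Szeg\H{o}'s theorem for bounded symbols and Lipschitz test functions. The second matrix costs only the conjugation by $\bA^{1/2}$ in Step~2 and one more term in Step~3.

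The method does use the bounds $m\le S_i\le M$, which are also assumed in \cite{yly}. Serra-Capizzano's distribution theorem allows integrable symbols with zeros, for compactly supported test functions, and we do not recover that generality.

\section{An Illustrative Example}

The quantities in the proof can be computed by hand for $S=1$ and $G(\omega)=2\cos\omega$. Here $\bW=\bT_N(G)$ has ones next to the diagonal and zeros elsewhere. For $N\ge2$, the vector $\bW\be_\omega-G(\omega)\be_\omega$ vanishes except in its first and last entries, each of modulus $N^{-1/2}$. Its squared norm is $2/N=\varepsilon_N(G)^2$, in agreement with \eqref{eq:parseval}. For $F(x)=x^2$ on $[-2,2]$,
\[
\frac1N\tr\bW^2=2-\frac2N,\qquad\avg{G^2}=2.
\]
The error is $2/N$, while \eqref{eq:estimate} gives the bound $4\sqrt{2/N}$. Thus the estimate need not be of optimal order for smooth data.

\section{Conclusion}

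The convergence of the normalized AIRM distance to the spectral Fisher--Rao distance follows from one application of Parseval's identity, one inequality for a Hermitian matrix, and an average over frequency. Used with the functions $x$, $x^2$, $\log x$ and $\log^2x$, the resulting estimate supplies the spectral limits for both the Gaussian and the elliptical geometry of \cite{yly}.

\end{document}
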